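# Chebyshev semi-iterative methods and optimal polynomial methods in $\ell^p$ norms for symmetric diagonally dominant systems

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

We consider the iterative solution of the matrix equation

$$x=Bx+g,\tag{1.1}$$

where $B=(b_{ij})$ belongs to the class $\mathcal B_N$ of real symmetric $N\times N$ matrices with

$$\sum_j|b_{ij}|\le\rho<1,\qquad 1\le i\le N.\tag{1.2}$$

Here $\rho>0$ is given, and we put $\kappa=1/(1-\rho)$. Let $S_m$ be the set of real polynomials $f$ of degree at most $m$ with $f(1)=1$. After $m$ steps of a semi-iterative or Krylov subspace method, an initial error $v$ becomes $f(B)v$ for some $f\in S_m$.

Golub and Varga [8] compared the Chebyshev semi-iterative, successive overrelaxation, and second order Richardson methods by the spectral norm of $f(B)$. The Chebyshev method was the best, and they concluded that for primitive matrices it should always be preferred to the other two. In that norm it needs on the order of $\kappa^{1/2}$ steps per digit, and no polynomial does better. Later lower bounds for general algorithms based on matrix-vector products [3, 12] also use Euclidean norms.

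We ask how much of this depends on the norm. The basic iteration, $f(x)=x^m$, reduces the error by $\rho^m$ in every $\ell^p$ norm, whatever the value of $N$. We shall determine how much acceleration is possible in each of these norms.

Let $\tau_p$ be the operator norm on complex $\ell^p$, and put

$$U_m(N)=\inf_{f\in S_m}\sup_{B\in\mathcal B_N}\tau_p(f(B)),\qquad V_m(N)=\sup_{B\in\mathcal B_N}\ \sup_{0\ne v\in\mathbb R^N}\ \min_{f\in S_m}\frac{\|f(B)v\|_p}{\|v\|_p}.\tag{1.3}$$

Clearly $V_m\le U_m$. The first quantity describes methods whose parameters are fixed in advance. The second also covers methods, such as conjugate gradients, whose parameters depend on $B$ and $v$. We write $N=\infty$ when the suprema extend over all orders.

Throughout, $1\le p\le\infty$ and $p\ne2$, and

$$c=\Big|1-\frac2p\Big|,\qquad \varphi=\arcsin c,\qquad \theta=\frac\varphi\pi,\qquad \gamma=\frac1{2(1-\theta)}.\tag{1.4}$$

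Constants denoted by $C$, or implied by $\lesssim$ and $\gtrsim$, depend only on $p$.

Our main result, proved in § 4 and § 5, is as follows. Suppose that $\rho\ge\frac12$, $L\ge1$ and $N\ge(7\kappa L)^6$. In either sense of (1.3), the number of steps necessary and sufficient to reduce the error by $e^{-L}$ is, within factors depending only on $p$,

$$M=L\cdot\min\Big\{\kappa^{\gamma},\ \kappa^{1/2}\Big(1+\frac{\log N}{L}\Big)^{\theta}\Big\}.\tag{1.5}$$

At fixed accuracy this has order $\min\{\kappa^{3/5},\kappa^{1/2}(\log N)^{1/6}\}$ for $p=4$, and order $\min\{\kappa,(\kappa\log N)^{1/2}\}$ for the maximum norm. The first term of (1.5) takes over only when $\log N$ reaches order $L\kappa^\gamma$. Thus polynomial methods obey a square root law uniformly in $N$ only for $p=2$. The lower bound uses non-negative matrices with at most five non-zero entries in each row.

In § 2 and § 3 we construct these matrices and find the exact limit of $U_m(\infty)^{1/m}$ and $V_m(\infty)^{1/m}$. In § 6 we return to the methods compared in [8, § 3]. At fixed accuracy, as $\kappa$ and $\log N/\log\kappa$ tend to infinity, they all need $(1+o(1))|\frac12-\frac1p|(\kappa/2)^{1/2}\log N$ steps. They are then slower than the optimum by a factor $\gtrsim(\log N)^{1-\theta}$. We also show that, for $2<p<\infty$, a nonlinear method needs only $O(L\kappa^{1/2}\log\kappa)$ passes through $B$, if several vectors may be multiplied in each pass.

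Several ingredients are known. The angle $\varphi$ comes from the theory of symmetric contraction semigroups [1, 11], and the reduction to two components in § 2 is of the kind used in [10]. The ellipses of § 2 occur in the $\ell^p$ spectra of homogeneous trees [7], and our test vectors resemble the Toeplitz pseudo-eigenvectors of [15]. The use of Green's functions, numerical ranges and sectors in semi-iteration is classical [4, 5, 6, 13].

For $p=1,\infty$, the upper bound (1.5) already follows by truncating the Chebyshev expansion of a power of $B$ [2, 17]. For non-symmetric matrices, the impossibility of acceleration in the maximum norm is shown in [9]. We have not found in the literature the lower bound (1.5) for symmetric matrices, the exponent $\theta$ of $\log N$ for $1<p<\infty$, or the limit of § 3.

## § 2. A Convex Region for Symmetric Matrices

For $a\ge0$, consider the ellipse

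$$E_a=\Big\{\frac{\cosh(ca+i\psi)}{\cosh a}:\ \psi\in\mathbb R\Big\},\tag{2.1}$$

so that $E_0=[-1,1]$. For $a_0>0$, let $W(a_0)$ be the convex hull of the $E_a$ with $a\le a_0$. Let $W$ be the closure of the union of all the $W(a_0)$. These sets are symmetric in both axes and contain $0$ as an interior point. If $c=1$, the semi-axes of $E_a$ are $1$ and $\tanh a$. Then $W(a_0)$ is bounded by $E_{a_0}$, and $W$ is the unit disc.

The support function $h_a$ of $E_a$ in the direction $e^{i\chi}$ is given by

$$h_a(\chi)^2=\frac{\cos^2\chi+\sinh^2ca}{1+\sinh^2a}.\tag{2.2}$$

Since $\sinh ca\le c\sinh a$, we have $h_a(\chi)\le c$ when $\cos\chi=c$. Equivalently,

$$W\subset1-\Omega,\qquad \Omega=\{\lambda:|\arg\lambda|\le\varphi\}\cup\{0\}.\tag{2.3}$$

We next show that taking the convex hull adds no new boundary points. Let $c<1$. As a function of $\sinh^2a$, the numerator of (2.2) has the strictly decreasing derivative $c\sinh 2ca/\sinh 2a$. It is therefore strictly concave, while the denominator is affine. Hence, for each $\chi$, exactly one $a\in[0,a_0]$ maximizes (2.2).

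The corresponding $E_a$ touches the supporting line at a single point. This is clear if $a>0$. If $a=0$, it holds because necessarily $\cos\chi\ne0$. Every supporting line thus meets the compact set $\bigcup_{a\le a_0}E_a$, and therefore also its convex hull, in just one point. So the boundary of $W(a_0)$ lies in this union, and the maximum principle yields

**Lemma 1.** *For every polynomial $f$, the maximum of $|f|$ on $W(a_0)$ is attained on some $E_a$ with $a\le a_0$.*

We now relate $W$ to the class $\mathcal B_N$. Let $1<p<\infty$, let $v$ be a complex vector with $\|v\|_p=1$, and put $v_i^*=|v_i|^{p-2}\bar v_i$, with $v_i^*=0$ if $v_i=0$. If $v_j/v_i=e^{-2a/p+i\psi}$ with $a$ and $\psi$ real, then

$$v_i^*v_j+v_j^*v_i=w_{ij}\,(|v_i|^p+|v_j|^p),\qquad w_{ij}=\frac{\cosh((1-2/p)a+i\psi)}{\cosh a}\in E_{|a|}.$$

If $v_iv_j=0$, the first identity holds with $w_{ij}=0$. By the symmetry of $B$,

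$$\sum_iv_i^*(Bv)_i=\sum_{i,j}b_{ij}\frac{|v_i|^p+|v_j|^p}{2}\,w_{ij}.\tag{2.4}$$

By (1.2), the absolute values of the coefficients of the $w_{ij}$ have sum at most $\rho$. Hence (2.4) lies in $\rho W$, and Hölder's inequality gives $\|(zI-B)v\|_p\ge\operatorname{dist}(z,\rho W)$. For $p=1,\infty$ the same inequality follows from $\tau_p(B)\le\rho$. We have proved

**Lemma 2.** *If $B\in\mathcal B_N$ and $z\notin\rho W$, then*

$$\tau_p\big((zI-B)^{-1}\big)\le1/\operatorname{dist}(z,\rho W).\tag{2.5}$$

## § 3. Layered Matrices

We now construct matrices which have real eigenvalues, but which behave in $\ell^p$, for many steps, as if they had eigenvalues near $\rho E_a$. Given $a\ge0$ and integers $K\ge4$, $q\ge2$, put

$$\sigma=\frac{\rho}{1+1/K},\qquad b=\frac{\sigma}{2\cosh a},\qquad \nu_j=\lceil Ke^{2aj}\rceil,\quad 0\le j<q.\tag{3.1}$$

The unknowns of *level* $j$ correspond to the $\nu_j$ equal subintervals of $[0,1]$. An interval $J$ of level $j$ and an interval $J'$ of level $j+1$ are coupled symmetrically by the entry

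$$b\,(\nu_j\nu_{j+1})^{1/2}\,|J\cap J'|.$$

All other entries are zero. A row of level $j$ has sum

$$b\big\{(\nu_{j+1}/\nu_j)^{1/2}+(\nu_{j-1}/\nu_j)^{1/2}\big\}\le 2b\,(1+1/K)^{1/2}\cosh a\le\rho,$$

where terms for absent levels are omitted. We adjoin the diagonal block $\left(\begin{smallmatrix}0&\rho\\ \rho&0\end{smallmatrix}\right)$, and call the result $T=T(a,q,K)$.

The matrix $T$ is non-negative, satisfies (1.2), and has spectral radius exactly $\rho$. It is cyclic of index 2, as the parity of the levels shows. Its order is at most $2Kq\,e^{2a(q-1)}$. If $a\le\frac13$, then $\nu_j\le\nu_{j+1}\le2\nu_j$, so each row has at most five non-zero entries.

Let $u_j$ equal $\nu_j^{-1/2}$ on level $j$ and zero elsewhere. With $u_{-1}=u_q=0$, we have

$$Tu_j=b(u_{j-1}+u_{j+1}),\qquad \|u_j\|_p=\nu_j^{1/p-1/2}.\tag{3.2}$$

Take $q=10m$ with $m\ge1$. Any $z\in\sigma E_a$ can be written as $z=b(\zeta+\zeta^{-1})$ with $|\zeta|=e^{(1-2/p)a}$. Put $w=\sum_j\zeta^ju_j$. The norms

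$$\|\zeta^ju_j\|_p=(e^{2aj}/\nu_j)^{1/2-1/p}$$

differ from one another by factors of at most $(5/4)^{1/2}$. By (3.2), $(T-zI)w$ is supported on the first and last levels. If $f$ has degree at most $m$, then $f(T)-f(z)I$ is the product of $T-zI$ and a polynomial in $T$ of degree less than $m$. Hence $f(T)w$ agrees with $f(z)w$ on the middle $8m$ levels, and

$$\|f(T)w\|_p\ge(4/5)^{3/2}\,|f(z)|\,\|w\|_p.\tag{3.3}$$

We next combine these examples into one which serves for all $f\in S_m$. Let

$$d=\min_{f\in S_m}\ \max_{\sigma W(a_0)}|f|,$$

and let $f_*$ attain the minimum. By Lemma 1, the maximum may be taken over $\bigcup_{a\le a_0}\sigma E_a$. We apply the characterization of best uniform approximation by Kolmogorov's criterion and Carathéodory's theorem [16]. It gives points $z_0,\dots,z_m$ of this union with $|f_*(z_k)|=d$, and weights $t_k\ge0$ with sum 1, such that

$$\sum_kt_k\operatorname{Re}\big\{\overline{f_*(z_k)}\,(f-f_*)(z_k)\big\}=0,\qquad f\in S_m.$$

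It follows that $\sum_kt_k|f(z_k)|\ge d$ for all $f\in S_m$.

Let $T_k$ and $w_k$ correspond to $z_k$ as in (3.3), normalized by $\|w_k\|_p=1$. Put $T'=\bigoplus T_k$ and $w'=\bigoplus t_k^{1/p}w_k$, omitting the weights if $p=\infty$. Then $\|w'\|_p=1$, and $\|f(T')w'\|_p\ge(4/5)^{3/2}d$ for all $f\in S_m$.

Finally take $B=T'\oplus T'$ and the real vector $v=(\operatorname{Re}w',\operatorname{Im}w')$. This changes the ratio of norms by a factor of at most $\sqrt2$, and $(4/5)^{3/2}/\sqrt2>\frac12$. Adding zero rows and columns as needed, we obtain

**Lemma 3.** *Let $m\ge1$, $K\ge4$, $a_0>0$ and $N\ge80Km^2e^{20ma_0}$. There are a non-negative cyclic $B\in\mathcal B_N$ of spectral radius $\rho$ and a real $v\ne0$ such that*

$$\min_{f\in S_m}\frac{\|f(B)v\|_p}{\|v\|_p}\ \ge\ \frac12\,\min_{f\in S_m}\ \max_{\sigma W(a_0)}|f|.\tag{3.4}$$

*If $a_0\le\frac13$, then $B$ has at most five non-zero entries in each row.*

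We recall two classical facts [6, 18]. Let $Z$ be a compact connected set, not a point, with connected complement. Let $G_Z$ be the Green's function of the complement with pole at infinity, and let $z\notin Z$. Then

$$|f(z)|\le e^{mG_Z(z)}\max_Z|f|,\qquad \deg f\le m.\tag{3.5}$$

Moreover, there are polynomials $f_m$ of degree at most $m$ with $f_m(z)=1$ and $(\max_Z|f_m|)^{1/m}\to e^{-G_Z(z)}$. They may be taken real if $z$ is real and $Z$ is symmetric in the real axis.

For $0<t<1$, the set $\sigma W(a_0)$ contains $t\rho W$ when $K$ and $a_0$ are large. Hence (3.4) and (3.5) give

$$V_m(\infty)\ge\tfrac12e^{-mG_W(1/(t\rho))}.$$

For $1<t<1/\rho$, Cauchy's formula on the boundary of $t\rho W$, together with (2.5), bounds $\tau_p(f(B))$ by a constant times $\max_{t\rho W}|f|$. This constant is independent of $f$, $B$ and $N$. Letting $t\to1$ from both sides, we have

**Theorem 1.** *For $0<\rho<1$, we have $V_m(\infty)\ge\frac12e^{-mG_W(1/\rho)}$ for all $m\ge1$, and*

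$$\lim_{m\to\infty}U_m(\infty)^{1/m}=\lim_{m\to\infty}V_m(\infty)^{1/m}=e^{-G_W(1/\rho)}.\tag{3.6}$$

Thus $\rho W$ plays in $\ell^p$ the part which $[-\rho,\rho]$ plays in [8]. For $p=1,\infty$ the limit is $\rho$, the factor of the basic iteration.

## § 4. The Number of Iterations: Lower Bound

When $N$ is finite, Lemma 3 provides only a part of $W$. We show that this part still has a corner of the full angle. For $0<R\le1$, consider the lens

$$\Lambda_R=\Big\{\lambda:\Big|\arg\frac{\lambda}{R-\lambda}\Big|\le\varphi\Big\}\cup\{0,R\}.$$

We claim that there is a $\beta\in(0,1]$, depending only on $p$, such that

$$\Lambda_R\cup[0,2]\subset1-W(a_0)\qquad\text{for } 0<a_0\le\tfrac13,\quad R=\beta a_0^2.\tag{4.1}$$

The segment is $1-E_0$, so only the lens needs attention. Write $\lambda=\xi+i\eta$. If $c=1$, the lens is the disc $\eta^2\le\xi(R-\xi)$, and $1-W(a_0)$ is given by $\eta^2\le\xi(2-\xi)\tanh^2a_0$. Here $\beta=\frac14$ suffices.

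If $c<1$, the points of the lens satisfy

$$0\le\xi\le R,\qquad|\eta|\le(\xi-\xi^2/R)\tan\varphi.\tag{4.2}$$

Taking $\psi=a\cos\varphi$ in (2.1), we find in $1-E_a$ the point

$$\xi(a)-i\eta(a)=a^2e^{-i\varphi}\cos\varphi+O(a^4).$$

Hence there are $a_1\in(0,\frac13]$ and $C_1>0$ such that, for $a\le a_1$,

$$\xi(a)\ge\tfrac12a^2\cos^2\varphi,\qquad \eta(a)\ge\xi(a)\tan\varphi-C_1\xi(a)^2.$$

As $a$ runs over $[0,a_0a_1]$, $\xi(a)$ takes every value in $[0,\frac12a_0^2a_1^2\cos^2\varphi]$. The convex set $1-W(a_0)$ contains the vertical segments joining $\xi(a)\pm i\eta(a)$. By (4.2), the claim holds with $\beta=\min\{\frac12a_1^2\cos^2\varphi,\ C_1^{-1}\tan\varphi\}$.

The Green's function $G$ for $\Lambda_R\cup[0,2]$ is elementary. Since $2\gamma(\pi-\varphi)=\pi$, the function

$$w=\Big(\frac{\lambda}{\lambda-R}\Big)^{2\gamma}$$

maps the exterior of $\Lambda_R$ conformally onto the plane slit along $(-\infty,0]$. It takes $\infty$ to $1$, and $(R,2]$ to $[t,\infty)$, where $t=(1-R/2)^{-2\gamma}\le1+3R$. Therefore

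$$X=\Big(\frac{w(t-1)}{t-w}\Big)^{1/2}$$

maps the exterior of $\Lambda_R\cup[0,2]$ onto the right half-plane, with $\infty\mapsto1$. Thus $G=\log|(1+X)/(1-X)|$.

At $\lambda=-\mu$, where $0<\mu\le R$, we have $0<w\le\frac12$. Hence $X^2\le\frac12$ and $X^2\le6R(\mu/R)^{2\gamma}$. Since $G\le2X/(1-X^2)\le4X$, we obtain

**Lemma 4.** *For $0<\mu\le R\le1$, the Green's function of the exterior of $\Lambda_R\cup[0,2]$ satisfies $G(-\mu)\le10\,R^{1/2-\gamma}\mu^\gamma$.*

Now let $\rho\ge\frac12$, $L\ge1$, $N\ge(7\kappa L)^6$ and $n=\log N$. Since $M\le\kappa L$, we need only consider $1\le m\le\kappa L$. Choose

$$K=\lceil2\kappa\rceil,\qquad a_0=\min\Big\{\frac13,\frac{n}{40m}\Big\},\qquad R=\beta a_0^2.$$

Then $80Km^2\le240\kappa^3L^2\le N^{1/2}$ and $e^{20ma_0}\le N^{1/2}$, so Lemma 3 applies. Also $1/\sigma=1+\mu$, where $1/\kappa\le\mu\le3/\kappa$.

Suppose that the left side of (3.4) is at most $e^{-L}$. We shall deduce that $m\gtrsim M$. The substitution $x=\sigma(1-\lambda)$ produces a polynomial of degree at most $m$ which equals $1$ at $-\mu$, and whose modulus on $1-W(a_0)$ is at most $2e^{-L}\le e^{-L/4}$. Applying (3.5) to $[0,2]$ gives $L/4\le m\operatorname{arccosh}(1+\mu)\le m(2\mu)^{1/2}$, so that

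$$m\gtrsim L\kappa^{1/2}.\tag{4.3}$$

If $\mu\le R$, then (4.1) and Lemma 4 also give

$$L\lesssim m\,a_0^{1-2\gamma}\kappa^{-\gamma}.\tag{4.4}$$

Suppose first that $a_0=\frac13$. If $\mu\le R$, then (4.4) gives $m\gtrsim L\kappa^\gamma$. If $\mu>R$, then $\kappa\lesssim1$, and (4.3) gives the same conclusion.

Suppose next that $a_0=n/(40m)$. If $\mu\le R$, then (4.4) reads $m^{2\gamma}\gtrsim L\,n^{2\gamma-1}\kappa^\gamma$. Since $1/(2\gamma)=1-\theta$, this says

$$m\gtrsim\kappa^{1/2}L^{1-\theta}n^\theta.\tag{4.5}$$

If $\mu>R$, then $m\gtrsim n\kappa^{1/2}$, and a geometric mean with (4.3) again gives (4.5). Finally, $L(1+n/L)^\theta\le L+L^{1-\theta}n^\theta$, so (4.3) and (4.5) imply $m\gtrsim M$. This proves

**Theorem 2.** *There is a $c_p>0$ with the following property. Let $\frac12\le\rho<1$, $L\ge1$, $N\ge(7\kappa L)^6$ and $1\le m<c_pM$, with $M$ given by (1.5). Then there are a matrix $B\in\mathcal B_N$ and a real vector $v$ such that*

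$$\|f(B)v\|_p>e^{-L}\|v\|_p\qquad\text{for every }f\in S_m.$$

*The matrix is non-negative and cyclic, has spectral radius $\rho$, and has at most five non-zero entries in each row.*

The inequality also holds for some primitive matrices. It forces $v,Bv,\dots,B^mv$ to be linearly independent, so that $\min_f\|f(B)v\|_p$ is continuous at $B$. At the expense of sparsity, we may therefore move $B$ slightly towards the matrix with all entries $\rho/N$.

## § 5. The Number of Iterations: Upper Bound

We retain the assumptions on $\rho$, $L$ and $N$, and the notation $n=\log N$. We first find an entire function $F$ for which $F(1)=1$ and $F(B)$ is small. We then approximate $F$ by polynomials.

Let $H(\zeta)=\sum_{j\ge0}\zeta^j/\Gamma(1+j/\gamma)$ be the Mittag-Leffler function of index $1/\gamma\in[1,2)$. By its standard estimates [14, Chapter 1], $|H(\zeta)|\le Ce^{|\zeta|^\gamma}$ everywhere, and $H$ is bounded for $|\arg\zeta|\ge\pi/(2\gamma)=\pi-\varphi$. Hence the entire function $\Phi(\lambda)=\{(1-H(-\lambda))/\lambda\}^2$ satisfies

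$$|\Phi(\lambda)|\le C(1+|\lambda|)^{-2}\quad(\lambda\in\Omega),\qquad|\Phi(\lambda)|\le Ce^{2|\lambda|^\gamma}\quad(\lambda\in\mathbb C).\tag{5.1}$$

The power series shows that $\Phi(-D)\to+\infty$ as $D\to+\infty$.

For $D\ge1$, put $l(x)=D\{2\kappa(1-x)-1\}$. By (2.3), $l$ maps $\rho W$ into $D+\Omega$, whose distance from $\partial\Omega$ is $cD$. By Lemma 2, the resolvent of $l(B)$ has norm at most $1/c$ on $\partial\Omega$. Cauchy's formula along $\partial\Omega$ and (5.1) now give $\tau_p(\Phi(l(B)))\le C_2$, where $C_2$ depends only on $p$, and in particular not on $D$.

Fix $D$ so that $\Phi(-D)\ge e^2\max\{C_2,\sup_\Omega|\Phi|\}$, and define

$$F(x)=\Big\{\frac{\Phi(l(x))}{\Phi(-D)}\Big\}^{\lceil L\rceil}.$$

Then $F$ is real on the real axis, $F(1)=1$, and $\tau_p(F(B))\le e^{-L-1}$ for all $B\in\mathcal B_N$. Furthermore,

$$|F(x)|\le1\qquad\text{if }\ 1-x-\frac1{2\kappa}\in\Omega,\tag{5.2}$$

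$$|F(x)|\le\exp\{CL(1+\kappa|1-x|)^\gamma\}\qquad\text{for all }x\in\mathbb C.\tag{5.3}$$

It is enough to find a real polynomial $h$ of degree at most $m$, independent of $B$, with

$$|h(1)-1|\le\tfrac14e^{-L},\qquad\tau_p(h(B)-F(B))\le\tfrac14e^{-L}.\tag{5.4}$$

Indeed, $f=h+1-h(1)$ then belongs to $S_m$, and $\tau_p(f(B))\le(e^{-1}+\frac12)e^{-L}<e^{-L}$.

First let $h$ be the Taylor polynomial of $F$ at $0$. By (5.3) on $|x|=2$, the moduli of the omitted coefficients have sum at most $2^{-m}\exp(CL\kappa^\gamma)$. Since $\tau_p(B)\le1$, (5.4) holds once $m\ge CL\kappa^\gamma$, with a larger $C$. This accounts for the first term in (1.5).

Suppose now that the second term in (1.5) is the smaller. Since $\gamma-\frac12=\gamma\theta$, this means that $1+n/L<\kappa^\gamma$. Thus the number

$$y=\kappa^{-1/2}(1+n/L)^{1/(2\gamma)}$$

lies in $[\kappa^{-1/2},1)$. Consider the filled ellipse $x=\cos w$, $|\operatorname{Im}w|\le y$. On it, $1-x=2(s+it)^2$, where $s+it=\sin(w/2)$ and $|t|\le\sinh(y/2)\le y$. If $|s|\ge4y/c$, then

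$$\operatorname{Re}(1-x)-\frac1{2\kappa}\ge2s^2-\frac52y^2\ge s^2,\qquad|\operatorname{Im}(1-x)|\le4|s|y\le cs^2,$$

so (5.2) applies. Otherwise $|1-x|\le Cy^2$, and we use (5.3). Throughout the ellipse, therefore,

$$|F(x)|\le\exp\{CL(\kappa y^2)^\gamma\}=e^{C(L+n)}.$$

The $j$-th Chebyshev coefficient of $F$ on $[-1,1]$ consequently has modulus at most $2e^{C(L+n)-jy}$. Truncating the Chebyshev series at degree $m$ gives a polynomial $h$ with

$$\max_{[-1,1]}|h-F|\le2\kappa^{1/2}e^{C(L+n)-my}.$$

Since $B$ is symmetric, this also bounds $\tau_2(h(B)-F(B))$. For every $N\times N$ matrix $Y$, comparison of the vector norms gives

$$\tau_p(Y)\le N^{c/2}\tau_2(Y).\tag{5.5}$$

As $\kappa\le N$, (5.4) holds once $m\ge C(L+n)/y=CL\kappa^{1/2}(1+n/L)^\theta$, again with a larger $C$. We conclude

**Theorem 3.** *There is a $C_p$ such that, for $\frac12\le\rho<1$, $L\ge1$ and $N\ge(7\kappa L)^6$,*

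$$U_m(N)\le e^{-L}\qquad\text{whenever } m\ge C_pM.$$

*Hence, by Theorem 2, the least $m$ with $U_m(N)\le e^{-L}$ and the least $m$ with $V_m(N)\le e^{-L}$ both equal $M$ within factors depending only on $p$.*

## § 6. Comparison of Methods

Put $\omega_b=2/(1+\sqrt{1-\rho^2})$ and

$$r=(\omega_b-1)^{1/2}=\rho\,\omega_b/2=e^{-\delta},$$

so that $\delta\sim(2/\kappa)^{1/2}$ as $\kappa\to\infty$. Let $f_m$ be any one of the three sequences of accelerated error polynomials compared in [8, § 3]. The first is that of the Chebyshev method for $[-\rho,\rho]$. The other two satisfy

$$f_{m+1}=\omega_b\,xf_m+(1-\omega_b)f_{m-1}$$

after one or two steps of the basic iteration. They describe both successive overrelaxation on the doubled system and the second order Richardson method.

By formulas (3.8), (3.23) and (3.30) of [8],

$$r^m\le|f_m(\rho)|=\max_{[-\rho,\rho]}|f_m|\le2(m+1)r^m.\tag{6.1}$$

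The respective leading coefficients are $\omega_b^m/(1+r^{2m})$, $\omega_b^{m-1}$ and $\omega_b^{\max(m-2,0)}$. Each is at least $\omega_b^m/4$.

Let $T=T(a,m+1,4m)$, whose order is at most $16m^2e^{2am}$. By (3.2), the coefficient of $u_m$ in $f_m(T)u_0$ is $b^m$ times the leading coefficient of $f_m$. So is the coefficient of $u_0$ in $f_m(T)u_m$. Either $\|u_m\|_p/\|u_0\|_p$ or its reciprocal equals $(\nu_m/\nu_0)^{c/2}\ge e^{cam}$. Since $(1+1/(4m))^m<\frac32$ and $\cosh a\le e^{a^2/2}$, we find, for $a\ge0$,

$$\sup_{B\in\mathcal B_N}\tau_p(f_m(B))\ge\tfrac16\exp\{m(ca-\tfrac12a^2-\delta)\}\qquad\text{if }N\ge16m^2e^{2am}.\tag{6.2}$$

Taking $a=c$, we see that the supremum over all $N$ grows exponentially with $m$ when $\delta<c^2/2$.

Now fix $L\ge1$, and let $\kappa\to\infty$ and $n/\log\kappa\to\infty$. Put $m_*=cn/(2\delta)$, so that $\log m_*=o(n)$. Let $m$ be the least integer for which the left side of (6.2) is at most $e^{-L}$. By (5.5) and (6.1), $m\le(1+o(1))m_*$. The choice $B=\rho I$ and (6.1) show that $m\ge L/\delta\to\infty$.

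The largest value of $a$ allowed in (6.2) is

$$a'=\frac{n-\log(16m^2)}{2m}=(1-o(1))\frac n{2m}.$$

We must have $a'\to0$. Otherwise (6.2), with a fixed small $a>0$, would tend to infinity along a subsequence. Taking $a=a'$ now gives

$$\delta m\ge ma'(c-a'/2)-\log6=(1-o(1))\,cn/2.$$

Consequently, we have

**Theorem 4.** *Fix $p\ne2$ and $L\ge1$, and let $\kappa$ and $\log N/\log\kappa$ tend to infinity. For each of the three sequences $f_m$, the least $m$ such that $\tau_p(f_m(B))\le e^{-L}$ for all $B\in\mathcal B_N$ is*

$$(1+o(1))\,\Big|\frac12-\frac1p\Big|\,\Big(\frac\kappa2\Big)^{1/2}\log N.\tag{6.3}$$

*This exceeds the number of steps of Theorem 3 by a factor $\gtrsim(\log N)^{1-\theta}$.*

We finally show that, for $2<p<\infty$, the exponent $\gamma$ is a restriction on linear methods. By a *pass* we mean the multiplication of $B$ into any finite collection of vectors already computed. A method which starts from $g$, and forms only linear combinations between passes, has after $m$ passes an error $f(B)x$ with $f\in S_{m+1}$. By Theorem 2, for large $N$ such a method needs $m+1\gtrsim L\kappa^\gamma$ in the worst case.

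The following method splits a vector by magnitude, as in the proof of the Marcinkiewicz interpolation theorem. Let $v$ be the current error, and $s=(I-B)v$ the residual. Write $s=\sum_{k\in\mathbb Z}s_k$, where $s_k$ retains the components with modulus in $(2^{k-1},2^k]$. By (1.2), the solution $x_k$ of $x_k=Bx_k+s_k$ satisfies

$$\|x_k\|_\infty\le\kappa2^k,\qquad\|x_k\|_2\le\kappa\|s_k\|_2.$$

Apply the Chebyshev method to all these systems simultaneously, starting from zero, until the relative Euclidean error is at most $\eta$. Then replace each component of the $k$-th result by the nearest point of $[-\kappa2^k,\kappa2^k]$. This does not increase the error of any component. Finally add all the results to the current approximation.

The new error is $\kappa d$, where $d=\sum_kd_k$ with $\|d_k\|_\infty\le2^{k+1}$ and $\|d_k\|_2\le\eta\|s_k\|_2$. Since $\sum_{k\le j}\|d_k\|_\infty\le2^{j+2}$, the number of components of $d$ with modulus greater than $2^{j+3}$ is at most

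$$4^{-j-2}\eta^2\Big(\sum_{k>j}\|s_k\|_2\Big)^2.$$

We multiply by $2^{(j+4)p}$ and sum over $j$. Young's convolution inequality, with the summable kernel $2^{-i(p-2)/2}$, $i\ge1$, then gives

$$\|d\|_p^p\lesssim\eta^2\sum_j\Big(\sum_{k>j}2^{j(p-2)/2}\|s_k\|_2\Big)^2\lesssim\eta^2\sum_k2^{k(p-2)}\|s_k\|_2^2\lesssim\eta^2\|s\|_p^p.$$

Since $\|s\|_p\le2\|v\|_p$, the choice $\eta=\kappa^{-p/2}/C$ reduces the $\ell^p$ norm of the error by the factor $1/e$. By (6.1), this takes $O(\kappa^{1/2}\log\kappa)$ passes. Repeating $\lceil L\rceil$ times, we obtain

**Theorem 5.** *Let $2<p<\infty$, $\frac12\le\rho<1$ and $L\ge1$. For every $N$ and every $B\in\mathcal B_N$, the nonlinear method above reduces the $\ell^p$ norm of the error by $e^{-L}$ in at most $CL\kappa^{1/2}\log\kappa$ passes.*

Theorem 5 counts passes and not arithmetic operations, since each pass treats one vector for every non-zero $s_k$. We do not know whether the same bound can be reached with one vector in each pass and componentwise operations.
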